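Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a shorter proof of Saad's a posteriori error bound for Schur–Wielandt deflation. As in the original analysis, the computed unit vectors are assumed to be linearly independent and their orthonormalization is treated as exact. The proof applies the triangle inequality to a single matrix identity. It also lowers the growth factor per step from $1+\cot\theta$ to $1/\sin\theta$, where $\theta$ is the angle between the new vector and the span of its predecessors. No smaller factor depending only on $\theta$ is valid under these assumptions. The same argument covers steps that append an orthonormal block of vectors.

# A Short Proof of the Error Bound for Schur–Wielandt Deflation

## 1. Introduction

### 1.1. Previous work on the stability of deflation

A deflation method computes eigenvalues in succession, modifying the matrix each time so that the eigenvalue just found is moved out of the way. The classical techniques of Hotelling and Wielandt are described by Wilkinson [11]. Saad [7] proposed a form of Wielandt's technique that needs no left eigenvectors and builds a partial Schur factorization; see also [8]. Since every step uses inexact vectors from the earlier ones, one must ask how the errors accumulate.

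The principal analytical result of [7], Proposition 2.3 there, answers this with the recurrence

$$\rho_j\le(1+\cot\theta_j)\,\rho_{j-1}+\frac{\|\eta_j\|}{\sin\theta_j}. \tag{1.1}$$

Here $\rho_j$ is the Frobenius norm of the residual of the Schur factorization after $j$ steps, $\eta_j$ is the residual of the $j$-th computed eigenvector, and $\theta_j$ is the angle between that vector and the span of the earlier ones. Lin, Lu and Bai [5] discuss this bound and give a different analysis for symmetric matrices, based on the shifts and spectral gaps. We know of no proof of (1.1) other than Saad's.

Related algebra occurs in secant methods for nonlinear equations. In suitable coordinates, the update of the residual used below is the projected secant update of Barnes [1] and of Gay and Schnabel [3]. Separating such an update into an inherited error and a new error is the device behind the bounded deterioration estimates of Broyden, Dennis and Moré [2]. The quantity $1/\sin\theta$ is well known as the norm of an oblique projector [10]. Our contribution is to apply this way of estimating to deflation. No result from these papers is needed in the proofs.

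### 1.2. Motivation

The proof in [7] is elementary, but it is indirect. It bounds the newest column of the residual by a sum over the earlier columns, and estimates that sum by the Cauchy–Schwarz inequality. It then returns from the column to the whole matrix by adding a term to both sides and using $(a^2+b^2)^{1/2}\le a+b$. This produces the sum $\sin\theta_j+\cos\theta_j$.

If the whole matrix is estimated at once, both the column bound and the return step disappear. The sine and cosine then enter through their squares, whose sum is one.

### 1.3. Overview of results

For linearly independent unit vectors, orthonormalized exactly, we prove the following.

- The recurrence $\rho_j\le(\rho_{j-1}+\|\eta_j\|)/\sin\theta_j$ holds, and it implies (1.1). This is Theorem 2.2, whose proof uses only the definitions.
- An analogous recurrence holds for steps that append an orthonormal block (Proposition 2.3).
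- Neither coefficient of the one-vector recurrence can be reduced (Proposition 2.4).

The only statement labeled a theorem in [7] is a formula for least squares polynomials, quoted there from [6] without proof. For completeness, Section 3 proves it by a classical argument.

## 2. Error analysis of Schur–Wielandt deflation

We write $\|\cdot\|$ for the 2-norm of a vector or matrix, $\|\cdot\|_F$ for the Frobenius norm, and $X^H$ for the conjugate transpose of $X$. The matrix $A$ is any complex $N\times N$ matrix.

### 2.1. Deflation with one vector

Let $y_1,\dots,y_p$ be the computed eigenvectors. We assume that they have norm one and are linearly independent, since otherwise the orthonormalization breaks down. The Gram–Schmidt process gives

$$Y_j\equiv[y_1,\dots,y_j]=U_jB_j,$$

where $U_j=[u_1,\dots,u_j]$ has orthonormal columns and $B_j$ is upper triangular with positive diagonal. As in the derivation in [7], these relations are taken to be exact. If $\theta_j\in(0,\pi/2]$ is the angle between $y_j$ and $\operatorname{span}\{U_{j-1}\}$, then

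$$B_j=\begin{pmatrix}B_{j-1}&b\\0&s\end{pmatrix},\qquad b=U_{j-1}^Hy_j,\quad \|b\|=\cos\theta_j,\quad s=\sin\theta_j. \tag{2.1}$$

Matrices with no columns have norm zero, and $\theta_1=\pi/2$.

With shifts $\Sigma_j=\operatorname{Diag}\{\sigma_1,\dots,\sigma_j\}$, the deflated matrices are $A_0=A$ and $A_j=A-U_j\Sigma_jU_j^H$. The $j$-th computed pair $\lambda_j,y_j$ has a residual $\eta_j$ defined by

$$A_{j-1}y_j=\lambda_jy_j+\eta_j. \tag{2.2}$$

The scalars $\lambda_j,\sigma_j$ are arbitrary, and $\eta_j$ need not be small. Following [7], we set

$$E_j\equiv[\eta_1,\dots,\eta_j],\qquad Z_j\equiv E_jB_j^{-1},\qquad \rho_j\equiv\|Z_j\|_F,\qquad\rho_0\equiv0 .$$

The first proposition explains why $Z_j$ is the matrix to be estimated.

**Proposition 2.1.** *We have $AU_j=U_jT_j+Z_j$, where $T_j$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_j$.*

*Proof.* By (2.2), $Ay_i-\lambda_iy_i-\eta_i$ lies in the span of $y_1,\dots,y_{i-1}$. Hence $AY_j=Y_jL+E_j$, with $L$ upper triangular with diagonal $\lambda_1,\dots,\lambda_j$. Multiply on the right by $B_j^{-1}$ and put $T_j=B_jLB_j^{-1}$. ∎

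We now come to the main result.

**Theorem 2.2.** *Let $y_1,\dots,y_p$ be linearly independent unit vectors, with $\theta_j$, $\eta_j$ and $\rho_j$ defined as above. Then for $j=1,\dots,p$,*

$$\rho_j\le\frac{\rho_{j-1}+\|\eta_j\|}{\sin\theta_j}. \tag{2.3}$$

*In particular (1.1) holds, because $1\le\sin\theta_j+\cos\theta_j$.*

*Proof.* By (2.1), the equation $Z_jB_j=E_j$ gives

$$sZ_j=[\,sZ_{j-1},\,-Z_{j-1}b\,]+[\,0,\ \eta_j\,]. \tag{2.4}$$

The first term on the right has squared Frobenius norm at most $(s^2+\|b\|^2)\rho_{j-1}^2=\rho_{j-1}^2$. The triangle inequality therefore yields $s\rho_j\le\rho_{j-1}+\|\eta_j\|$. ∎

The bound (2.3) uses the same data as (1.1), but its growth factor is $(1+\cot^2\theta_j)^{1/2}$ in place of $1+\cot\theta_j$. A small departure from orthogonality thus has only a second order effect. Over 100 steps with $\cot\theta_j=0.1$, for example, (1.1) allows an initial error to grow by a factor of about $1.4\times10^4$, while (2.3) allows about $1.64$.

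The theorem also holds when $\rho_j$ is replaced by $\|Z_j\|$. Indeed, the first term on the right of (2.4) is $Z_{j-1}[sI,-b]$, and $\|[sI,-b]\|^2=\|s^2I+bb^H\|\le1$.

The usual conversion of residuals into backward errors [4, 11] applies just as in [7]. By Proposition 2.1,

$$(A-Z_pU_p^H)\,U_p=U_pT_p,$$

so the factorization is exact for a matrix at Frobenius distance $\rho_p$ from $A$. If $T_p$ is replaced by the Galerkin matrix $U_p^HAU_p$, the residual becomes $(I-U_pU_p^H)Z_p$, whose Frobenius norm is at most $\rho_p$.

One detail should be noted when comparing with [7]. Let $\Lambda_p=\operatorname{Diag}\{\lambda_1,\dots,\lambda_p\}$, and let $B_p^\circ$ be the strictly upper triangular part of $B_p$. Reading (2.2) column by column gives

$$T_p=(B_p\Lambda_p+\Sigma_pB_p^\circ)B_p^{-1}.$$

The triangular factor printed in formula (2.10) of [7] equals $T_p-B_p^\circ\Sigma_pB_p^{-1}$, and should be replaced by $T_p$. This correction affects neither the definition of $Z_p$ nor the validity of (1.1).

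### 2.2. Deflation with several vectors

In real arithmetic a complex conjugate pair is deflated in one step, by means of a real basis of a two-dimensional subspace. The argument extends to such steps, and to blocks of any size, provided that the residual is measured on an orthonormal basis of the new block.

Suppose that $AU=UT+Z$, where $U$ has orthonormal columns. Let $X$ have orthonormal columns, with $[U,X]$ of full column rank, and let

$$(A-U\Sigma U^H)X=XM+D.$$

Here $M$ is square and $D$ is the residual of the block. Orthonormalization gives $X=UG+VS$, where $[U,V]$ has orthonormal columns, $G=U^HX$, and $S$ is invertible. The smallest angle $\theta$ between the ranges of $X$ and $U$ is given by $\cos\theta=\|G\|$.

**Proposition 2.3.** *Under these assumptions, put $Z'=[Z,\,(D-ZG)S^{-1}]$. Then $A[U,V]=[U,V]T'+Z'$, where $T'$ is block upper triangular with diagonal blocks $T$ and $SMS^{-1}$, and*

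$$\|Z'\|_F\le\frac{\|Z\|_F+\|D\|_F}{\sin\theta}.$$

*Proof.* The factorization follows from

$$AVS=AX-AUG=U(GM+\Sigma G-TG)+VSM+(D-ZG).$$

Let $s=\sin\theta$. The smallest eigenvalue of $S^HS=I-G^HG$ is $s^2$, so $K=sS^{-1}$ has 2-norm one. Now

$$sZ'=[\,sZ,\,-ZGK\,]+[\,0,\ DK\,].$$

The first term on the right has squared Frobenius norm at most $(s^2+\|G\|^2)\|Z\|_F^2=\|Z\|_F^2$. The second has Frobenius norm at most $\|D\|_F$. ∎

### 2.3. Sharpness of the bound

We return to one-vector steps. Retaining the cross term in (2.4) gives the exact worst case for prescribed angles and residual norms.

**Proposition 2.4.** *Under the assumptions of Theorem 2.2,*

$$\rho_j^2\sin^2\theta_j\le\rho_{j-1}^2+2\rho_{j-1}\|\eta_j\|\cos\theta_j+\|\eta_j\|^2. \tag{2.5}$$

*Moreover, let $p\le N$, and prescribe any scalars $\lambda_j,\sigma_j$, numbers $\epsilon_j\ge0$, and angles $\theta_2,\dots,\theta_p\in(0,\pi/2]$. Then there are a matrix $A$ and unit vectors $y_j$ with these angles, satisfying (2.2) with $\|\eta_j\|=\epsilon_j$, for which (2.5) is an equality at every step.*

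*Proof.* Write $c=\cos\theta_j$. By (2.4),

$$s^2\rho_j^2=s^2\rho_{j-1}^2+\|\eta_j-Z_{j-1}b\|^2\le s^2\rho_{j-1}^2+(\|\eta_j\|+c\rho_{j-1})^2,$$

which is (2.5).

To obtain equality, fix orthonormal vectors $u_1,\dots,u_p$ and a unit vector $v$, and put $\eta_j=\epsilon_jv$ and $y_1=u_1$. Equality is immediate for $j=1$. Once $y_1,\dots,y_{j-1}$ are chosen, we have $Z_{j-1}=vw^H$ for a vector $w$ of norm $\rho_{j-1}$. Take $b=-cw/\|w\|$, or any $b$ of norm $c$ if $w=0$, and set $y_j=U_{j-1}b+su_j$. Then

$$\eta_j-Z_{j-1}b=(\epsilon_j+c\rho_{j-1})v,$$

so equality holds at step $j$. Finally, the equations (2.2) prescribe $A$ on the linearly independent vectors $y_1,\dots,y_p$, so some matrix $A$ satisfies them all. ∎

If only $\epsilon_1$ is nonzero, these examples have $\rho_j=\rho_{j-1}/\sin\theta_j>0$ for all $j\ge2$. If only $\epsilon_j$ is nonzero, they have $\rho_{j-1}=0$ and $\rho_j=\epsilon_j/\sin\theta_j$. Hence for $j\ge2$ neither coefficient in (2.3) can be replaced by a smaller function of the angles. This concerns all data satisfying (2.2). Further information on $A$, on the shifts, or on which eigenvalues are selected may allow better bounds.

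## 3. The least squares polynomial

The acceleration methods of [7] use the polynomial $q$ of degree at most $k$ that minimizes a weighted $L_2$-norm on the boundary of a polygon, subject to

$$\sum_{j=1}^r\mu_j\,q(\lambda_j)=1. \tag{3.1}$$

Here $\lambda_j$ and $\mu_j$ are given complex numbers. The formula for the minimizer, Theorem 3.1 of [7], holds for any inner product. The proof below is the classical one for kernel polynomials [9, §3.1], and we claim no novelty for it.

**Theorem 3.1.** *Let $\pi_0,\dots,\pi_k$ be an orthonormal basis of the polynomials of degree at most $k$ for some inner product, and let $\Phi_i=\sum_{j=1}^r\overline{\mu_j\pi_i(\lambda_j)}$. If some polynomial of degree at most $k$ satisfies (3.1), then the unique such polynomial of least norm is*

$$q=\frac{\sum_{i=0}^k\Phi_i\pi_i}{\sum_{i=0}^k|\Phi_i|^2}.$$

*Proof.* For $q=\sum a_i\pi_i$, the norm of $q$ is $\|a\|$ and (3.1) reads $\Phi^Ha=1$. Thus $\Phi\ne0$, and the Cauchy–Schwarz inequality gives $\|a\|\ge1/\|\Phi\|$. Equality holds exactly when $a$ is a multiple of $\Phi$, that is, when $a=\Phi/\|\Phi\|^2$. ∎

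## 4. Summary and conclusion

Saad's error bound follows from the identity (2.4) and the triangle inequality. Estimating the residual as a whole shortens the proof and gives the best possible coefficients under the original assumptions. The argument also extends to the 2-norm and to orthonormal blocks. Like the original analysis, ours accounts for errors in the eigenpairs through their residuals, and does not model rounding errors in the orthonormalization.
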